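\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Asymptotic Fairness and Truthfulness\\ for Public-Good Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of a budget among $m$ public items on behalf of $n$ strategic agents.
The main theorem of Kananian, Sujanani, and Zahedi states that their algorithm, PPGA, is asymptotically truthful and finds an asymptotic core outcome with high probability in polynomial time.
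We give a short proof of this theorem for the same algorithm.
It rests on one observation: two agents who respond to the same broadcasts have cumulative proposals that differ by $\cO(\sqrt{k})$ after $k$ rounds, whatever their utilities.
Applied to two reports of one agent, this gives privacy.
Applied to two different agents, it gives the consensus needed for fairness, without duality theory.
The proof also repairs the sensitivity estimate in the original privacy argument and improves the error bounds.
\end{abstract}

\section{Introduction}

Money spent on a public good benefits everyone who values that good, including those who claim not to.
A fair rule for dividing a public budget therefore invites misreporting.
Maximizing Nash welfare yields an outcome in the \emph{core}, to which no group can object in proportion to its size, but this rule can be manipulated.
Fain et al.~\cite{FGM} proposed using differential privacy (DP) to limit the gain from manipulation.

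Kananian et al.~\cite{KSZ} introduced PPGA, a noisy form of the alternating direction method of multipliers (ADMM), to make both the gain and the unfairness vanish as $n$ grows.
Their main theorem is as follows.
With suitable parameters, PPGA runs in polynomial time, is $(\epsilon,\delta)$-truthful, and with probability at least $1-1/n-1/n^m$ returns an $(\varepsilon_1,\varepsilon_2(1+\varepsilon_1))$-core outcome, where
\begin{equation}\label{eq:target}
 \varepsilon_1=\cO\big((m\mu^2)^{1/2}\big),\qquad
 \varepsilon_2=\cO\big((m\mu^2)^{1/4}\big),\qquad
 \mu\triangleq\sqrt{\frac{\log(1/\delta)}{n\epsilon^2}}.
\end{equation}
All errors tend to zero when $m=o(\sqrt n)$, $\epsilon=\Theta(1/\log n)$, and $\delta=\Theta(1/\sqrt n)$.

The main difficulty is to show that the output is close to every agent's average proposal.
The original proof obtains an optimal Lagrange multiplier from strong duality and tracks the distance of the iterates from a saddle point.
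The size of that multiplier then enters the error term.
The noise is handled with sub-Gaussian and sub-exponential norms, and privacy has a separate argument.

\subsection{Our Contributions}

We compare the agents with each other instead of with an optimum.
Adding the optimality conditions of two agents cancels everything they share, including the noise (Lemma~\ref{lem:two}).
This one estimate gives both privacy and consensus.
The rest of the fairness proof is a telescoping sum and Markov's inequality.

In Section~\ref{sec:analysis}, we show that PPGA is $(\epsilon,\delta)$-DP and $(\epsilon,\delta)$-truthful (Theorem~\ref{thm:truth}), that with probability at least $1-1/n$ it achieves
\[
 \varepsilon_1=0,\qquad \varepsilon_2=\cO\big((\mu^2\log(3m))^{1/4}\big)
\]
(Theorem~\ref{thm:core}), and that it runs in time $\cO(n^{2.75}m\log(2m))$ (Theorem~\ref{thm:main}).
These bounds imply~\eqref{eq:target}.
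As in~\cite{KSZ}, the constants here depend on the Lipschitz and smoothness constants of the utilities; the theorems make this dependence explicit.

The algorithm is unchanged, but we set its free parameters differently, because the privacy argument in~\cite{KSZ} omits a term from the sensitivity (Section~\ref{sec:discussion}).
Appendix~\ref{app}, which the main proof does not use, shows that the fairness bound and asymptotic truthfulness also hold with the original parameter values.
We do not claim $(\epsilon,\delta)$-DP or $(\epsilon,\delta)$-truthfulness for those values.

\section{Preliminaries}

This section recalls the model of~\cite{KSZ} and the one fact about privacy that we need.
Logarithms are natural, and $\norm{\cdot}$ is the Euclidean norm.

\subsection{Problem Formulation}

There are $n\ge2$ agents, $m$ divisible items with sizes $s\in\RR_{>0}^m$, and a capacity $c>0$.
The feasible allocations form the convex set
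\[
 \cZ\triangleq\{z\in[0,1]^m : \norm{z}_1\le1,\ cz\le s\}.
\]
Agent $i$'s report $u_i$ selects a utility function $U_i:\cZ\to[0,1]$ from a known admissible family.
Admissible functions are concave and differentiable, and their gradients are $\beta$-Lipschitz.
Let $L\ge1$ bound $\norm{\nabla U}$ over the family.%
\footnote{The proof in~\cite{KSZ} also uses such a constant, and estimates it from $\beta$ alone.
In general it depends on $\cZ$ too, and it cannot be dropped.
Take $m=1$, $\cZ=[0,\kappa]$, and $U_i(z)=z/\kappa$, so that $\beta=0$.
As $\kappa\to0$ with all else fixed, PPGA outputs $0$ with probability tending to $1/2$.}
For linear utilities with coefficients in $[0,1]$, one may take $L=\sqrt m$.

\subsection{Mechanism Design for Public Goods}

A mechanism $M$ maps each profile $u=(u_1,\dots,u_n)$ to a random point of $\cZ$.

\begin{definition}[Truthfulness]
$M$ is $(\epsilon,\delta)$-truthful if, for every agent $i$ with true report $u_i$ and all $u_i'$ and $u_{-i}$,
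\[
 \EE[U_i(M(u_i,u_{-i}))]\ge(1-\epsilon)\,\EE[U_i(M(u_i',u_{-i}))]-\delta .
\]
\end{definition}

\begin{definition}[Approximate core]
An allocation $z$ is an $(\epsilon,\delta)$-core outcome if no set $A$ of agents and $y\in\cZ$ satisfy $(|A|/n)U_i(y)\ge(1+\epsilon)U_i(z)+\delta$ for all $i\in A$, with at least one inequality strict.
\end{definition}

Either property is \emph{asymptotic} if its parameters tend to zero as $n\to\infty$.
Since utilities lie in $[0,1]$, every $(\epsilon,\delta)$-core outcome is a $(0,\epsilon+\delta)$-core outcome, and every allocation is a $(0,1)$-core outcome.
In particular, \eqref{eq:target} is trivial when $m\mu^2>1$.

\subsection{Mechanism Design via Differential Privacy}

Two profiles are \emph{adjacent} if they differ in one report.
$M$ is $(\epsilon,\delta)$-DP if $\PP[M(u)\in O]\le e^\epsilon\,\PP[M(u')\in O]+\delta$ for all adjacent $u,u'$ and all measurable $O$.
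We use the standard bound for adaptively composed Gaussian mechanisms.

\begin{fact}[{\cite[Propositions 1 and 3, Corollary 3]{Mir}}]\label{fact:gauss}
Suppose that, given $Y^{(1)},\dots,Y^{(k-1)}$, the vector $Y^{(k)}$ has law $\mathcal N(f_k(u,Y^{(1)},\dots,Y^{(k-1)}),\sigma^2I_m)$.
Suppose also that $\norm{f_k(u,h)-f_k(u',h)}\le B$ for every $k$, every history $h$, and all adjacent $u,u'$.
Then, for $r>1$ and $0<\delta<1$, any function of $(Y^{(1)},\dots,Y^{(K)})$ is
$\big(\frac{rKB^2}{2\sigma^2}+\frac{\log(1/\delta)}{r-1},\,\delta\big)$-DP.
\end{fact}

\section{Algorithm}

We first state PPGA, then rewrite it in terms of cumulative sums.

\subsection{Private Maximization of Nash Welfare}

PPGA~\cite{KSZ} applies ADMM to $\sum_i\log V_i$, where $V_i\triangleq U_i+\upsilon$.
Besides $\epsilon$ and $\delta$, its parameters are the number of rounds $K$, the smoothing $\upsilon>0$, the penalty $\rho>0$, and a number $\alpha$ that sets the noise variance:
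\begin{equation}\label{eq:sigma}
 \sigma^2=\frac{\alpha K}{n^2\,(\epsilon-\log(1/\delta)/(\alpha-1))}.
\end{equation}
All vectors with index $k\le0$ are zero.
In round $k=1,\dots,K$, the algorithm draws an independent $q^{(k)}\sim\mathcal N(0,\sigma^2I_m)$ and computes the \emph{proposals} $x_i^{(k)}$, the \emph{broadcast} $z^{(k)}$, and the multipliers $\gamma_i^{(k)}$:
\begin{subequations}
\begin{align}
 x_i^{(k)}&=\operatorname*{argmax}_{x\in\cZ}\ \phi_i^{(k)}(x),\qquad
 \phi_i^{(k)}(x)\triangleq\log V_i(x)-\ip{\gamma_i^{(k-1)}}{x}-\tfrac\rho2\norm{x-z^{(k-1)}}^2,\label{eq:x}\\
 z^{(k)}&=\tfrac1n\textstyle\sum_i x_i^{(k)}+q^{(k)}-q^{(k-1)},\label{eq:z}\\
 \gamma_i^{(k)}&=\gamma_i^{(k-1)}+\rho\,(x_i^{(k)}-z^{(k)}).\label{eq:g}
\end{align}
\end{subequations}
The output $\hat z$ is the Euclidean projection of $\bar z\triangleq\frac1K\sum_kz^{(k)}$ onto $\cZ$.

As in the polynomial-time version in~\cite{KSZ}, step~\eqref{eq:x} may be inexact.
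We only require a fixed deterministic routine that, given $\phi_i^{(k)}$, returns $x_i^{(k)}\in\cZ$ with
\begin{equation}\label{eq:opt}
 \ip{\nabla\phi_i^{(k)}(x_i^{(k)})}{y-x_i^{(k)}}\le\xi\qquad\forall y\in\cZ,
\end{equation}
where $0\le\xi\le1$.
The exact maximizer satisfies this for every such $\xi$.

Throughout, $0<\epsilon<1$ and $0<\delta\le1/2$.
Define $\tau\triangleq(L^2\mu^2\log(3m))^{1/4}$ and $\alpha_0\triangleq1+2\log(1/\delta)/\epsilon$.
Our theorems use
\begin{equation}\label{eq:params}
 K=\Theta(n),\qquad \upsilon=\xi=n^{-1/4},\qquad
 \rho=\frac{L^2}{K\tau^2},\qquad \alpha=\alpha_0\Big(1+\frac{8K}{\rho}\Big).
\end{equation}
In the extreme case $\mu^2>1/\log n$, which does not arise in the asymptotic statement, we take $K=\Theta(n/\log n)$ instead.
The lemmas do not depend on these choices.

\subsection{Cumulative Form}

Let $X_i^{(k)}\triangleq\sum_{t\le k}x_i^{(t)}$ and $Z^{(k)}\triangleq\sum_{t\le k}z^{(t)}$.
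Summing~\eqref{eq:z} and~\eqref{eq:g} over rounds gives
\begin{equation}\label{eq:sums}
 Z^{(k)}=\frac1n\sum_iX_i^{(k)}+q^{(k)},\qquad \gamma_i^{(k)}=\rho\,(X_i^{(k)}-Z^{(k)}).
\end{equation}
Hence the gradient in~\eqref{eq:opt} equals $\nabla V_i(x_i^{(k)})/V_i(x_i^{(k)})-\rho\,p_i^{(k)}$, where
\[
 p_i^{(k)}\triangleq X_i^{(k)}-Z^{(k-1)}-z^{(k-1)}.
\]
By concavity, $V_i(y)-V_i(x)\le\ip{\nabla V_i(x)}{y-x}$.
So~\eqref{eq:opt} implies
\begin{equation}\label{eq:basic}
 0<\frac{V_i(y)}{V_i(x_i^{(k)})}\le1+\xi+\rho\,\ip{p_i^{(k)}}{y-x_i^{(k)}}\qquad\forall y\in\cZ.
\end{equation}
This inequality uses only the local steps~\eqref{eq:x} and~\eqref{eq:g}, so it holds for arbitrary broadcasts.

\subsection{Discussion}\label{sec:discussion}

The privacy argument in~\cite[Section 4.1]{KSZ} assigns each round the sensitivity $\sqrt2/n$ of the average proposal.
However, \eqref{eq:z} also contains $q^{(k-1)}$, which depends on the reports once the earlier broadcasts are fixed.
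By~\eqref{eq:sums}, the relevant sensitivity is that of $\frac1n\sum_iX_i^{(k)}$.

This can be much larger.
Take $m=2$, $s=(c,c)$, $K=n$, $\rho=1$, $\upsilon=n^{-1/2}$, $\xi=0$, and let all broadcasts be zero.
The utilities $z_1$ and $z_2$ lead to $X_i^{(K)}=(t,0)$ and $X_i^{(K)}=(0,t)$, respectively, for some $t$.
For the first utility, apply~\eqref{eq:basic} with $y=(1,0)$ in a round where $U_i(x_i^{(k)})\le t/n$.
This gives $(1+t)(t/n+\upsilon)\ge1$, so $t=\Omega(\sqrt n)$ and the sensitivity is $\Omega(n^{-1/2})$.
The factor $8K/\rho$ in~\eqref{eq:params} accounts for this growth.

\section{Analysis}\label{sec:analysis}

We begin with the comparison of two agents, and then derive truthfulness, fairness, and the running time.
For any vectors $w^{(0)},\dots,w^{(k)}$, summing $2\ip{v}{v-v'}\ge\norm v^2-\norm{v'}^2$ gives
\begin{equation}\label{eq:tele}
 2\sum_{t=1}^k\ip{w^{(t)}}{w^{(t)}-w^{(t-1)}}\ge\norm{w^{(k)}}^2-\norm{w^{(0)}}^2 .
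\end{equation}

\begin{lemma}\label{lem:two}
Suppose that agents $i$ and $j$, with any admissible utilities, perform the local steps against the same sequence of broadcasts.
Then $\norm{X_i^{(k)}-X_j^{(k)}}^2\le8k/\rho$ for every $k$.
\end{lemma}

\begin{proof}
Let $w^{(t)}=X_i^{(t)}-X_j^{(t)}$.
Then $p_i^{(t)}-p_j^{(t)}=w^{(t)}$ and $x_i^{(t)}-x_j^{(t)}=w^{(t)}-w^{(t-1)}$.
Apply~\eqref{eq:basic} to $i$ with $y=x_j^{(t)}$ and to $j$ with $y=x_i^{(t)}$, and add:
\[
 \rho\,\ip{w^{(t)}}{w^{(t)}-w^{(t-1)}}\le2+2\xi\le4.
\]
Sum over $t\le k$ and use~\eqref{eq:tele}.
\end{proof}

\subsection{Asymptotic Truthfulness}

For privacy, we apply Lemma~\ref{lem:two} to two reports of the same agent.

\begin{theorem}\label{thm:truth}
With parameters~\eqref{eq:params}, PPGA is $(\epsilon,\delta)$-DP and $(\epsilon,\delta)$-truthful.
\end{theorem}

\begin{proof}
Fix $Z^{(1)},\dots,Z^{(k-1)}$.
Each $X_i^{(k)}$ is then a function of $u_i$ alone, and by~\eqref{eq:sums}, $Z^{(k)}$ has law $\mathcal N(\frac1n\sum_iX_i^{(k)},\sigma^2I_m)$.
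By Lemma~\ref{lem:two}, changing one report moves the mean by at most $B=\sqrt{8K/\rho}\,/n$.
From~\eqref{eq:sigma} and~\eqref{eq:params}, we have $\sigma^2\ge\alpha K/(n^2\epsilon)\ge\alpha_0KB^2/\epsilon$.
The output is a function of $Z^{(K)}$, so Fact~\ref{fact:gauss} with $r=\alpha_0$ shows that it is $(\epsilon/2+\epsilon/2,\delta)$-DP.

Write $M$ for PPGA.
For adjacent $u,u'$, privacy gives
\[
 \PP[U_i(M(u))>t]\ge(1-\epsilon)\,\PP[U_i(M(u'))>t]-\delta.
\]
Integrating over $t\in[0,1]$ proves truthfulness.
\end{proof}

\subsection{Asymptotic Core}

Let $\bar x_i\triangleq X_i^{(K)}/K$.
We first show that no coalition could gain much if each agent received their own $\bar x_i$.
Lemma~\ref{lem:two} then lets us replace every $\bar x_i$ by $\hat z$.

\begin{lemma}\label{lem:core}
For every realization of the noise, $\hat z$ is an $(\varepsilon_1,\varepsilon_2(1+\varepsilon_1))$-core outcome, where
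\[
 \varepsilon_1=\xi+\frac{\rho}{2K}+\frac{6\rho}{K}\sum_{k=1}^K\norm{q^{(k)}}_\infty,\qquad
 \varepsilon_2=\upsilon+L\sqrt{\frac{8}{\rho K}}+\frac{L\norm{q^{(K)}}}{K}.
\]
\end{lemma}

\begin{proof}
Let $a^{(k)}=\frac1n\sum_ix_i^{(k)}$, $d_i^{(k)}=X_i^{(k)}-\frac1n\sum_jX_j^{(k)}$, and $e^{(k)}=2q^{(k-1)}-q^{(k-2)}$.
By~\eqref{eq:z} and~\eqref{eq:sums},
\begin{equation}\label{eq:split}
 x_i^{(k)}=a^{(k)}+(d_i^{(k)}-d_i^{(k-1)}),\qquad
 p_i^{(k)}=(a^{(k)}-a^{(k-1)}-e^{(k)})+d_i^{(k)}.
\end{equation}
Fix $y\in\cZ$.
Since $\sum_id_i^{(k)}=0$, the average $\frac1n\sum_i\ip{p_i^{(k)}}{y-x_i^{(k)}}$ equals
\[
 -\ip{a^{(k)}-y}{a^{(k)}-a^{(k-1)}}
 -\frac1n\sum_i\ip{d_i^{(k)}}{d_i^{(k)}-d_i^{(k-1)}}
 +\ip{e^{(k)}}{a^{(k)}-y}.
\]
Sum over $k$.
By~\eqref{eq:tele}, the first term contributes at most $\norm y^2/2\le1/2$, and the second at most $0$.
The third contributes at most $6\sum_k\norm{q^{(k)}}_\infty$, because $\norm{a^{(k)}-y}_1\le2$.
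As $V_i$ is positive and concave, $1/V_i$ is convex.
Thus Jensen's inequality and~\eqref{eq:basic} give
\begin{equation}\label{eq:ratio}
 \frac1n\sum_i\frac{V_i(y)}{V_i(\bar x_i)}\le\frac1{nK}\sum_{i,k}\frac{V_i(y)}{V_i(x_i^{(k)})}\le1+\varepsilon_1 .
\end{equation}

By~\eqref{eq:sums}, $\bar z=\frac1n\sum_j\bar x_j+q^{(K)}/K$.
By Lemma~\ref{lem:two}, $\norm{\bar x_i-\bar x_j}\le\sqrt{8/(\rho K)}$ for all $i,j$.
Projection onto $\cZ$ does not increase the distance to $\bar x_i\in\cZ$, so
\[
 V_i(\bar x_i)\le U_i(\hat z)+\upsilon+L\norm{\bar x_i-\bar z}\le U_i(\hat z)+\varepsilon_2 .
\]
If a coalition $A$ blocked $\hat z$ with an allocation $y$, we would therefore have $(|A|/n)V_i(y)>(1+\varepsilon_1)V_i(\bar x_i)$ for all $i\in A$.
Dividing by $V_i(\bar x_i)$ and averaging over $A$ contradicts~\eqref{eq:ratio}.
\end{proof}

\begin{theorem}\label{thm:core}
Suppose that $m\mu^2\le1$.
With parameters~\eqref{eq:params}, PPGA returns a $(0,\cO(\tau))$-core outcome with probability at least $1-1/n$.
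\end{theorem}

\begin{proof}
For $g\sim\mathcal N(0,\sigma^2)$, we have $\EE\exp(g^2/(4\sigma^2))=\sqrt2$.
Bounding a maximum by a sum and using independence,
\[
 \EE\exp\Big(\frac{\sum_k\norm{q^{(k)}}_\infty^2}{4\sigma^2}\Big)\le(\sqrt2\,m)^K,\qquad
 \EE\exp\Big(\frac{\norm{q^{(K)}}^2}{4\sigma^2}\Big)=2^{m/2}.
\]
By Markov's inequality, with probability at least $1-1/n$ neither exponential exceeds $2n$ times its mean.
Taking logarithms, and using Cauchy--Schwarz and $\log(2n)=\cO(K)$, we then have
\begin{equation}\label{eq:noise}
 \frac1K\sum_k\norm{q^{(k)}}_\infty=\cO\big(\sigma\sqrt{\log(3m)}\big),\qquad
 \norm{q^{(K)}}=\cO\big(\sigma\sqrt{m+\log n}\big).
\end{equation}

It remains to substitute the parameters into Lemma~\ref{lem:core}.
We may assume $\tau\le1$.
Since $\mu^2\ge1/(2n)$, both $\upsilon$ and $\xi$ are $\cO(\tau)$.
The choice of $\rho$ gives
\[
 \frac{L}{\sqrt{\rho K}}=\tau=\mu\sqrt{\rho K\log(3m)}.
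\]
In particular, $\rho/K\le2n\tau^2/K^2=\cO(\tau)$, and so $\alpha=\cO(\alpha_0K/\rho)$.
Since $\alpha\ge\alpha_0$ and $\alpha_0/\epsilon\le4n\mu^2$, equation~\eqref{eq:sigma} gives $\sigma^2\le2\alpha K/(n^2\epsilon)=\cO(K^2\mu^2/(\rho n))$.
The two noise terms are therefore of order
\[
 \rho\sigma\sqrt{\log(3m)}=\cO\Big(\tau\sqrt{K/n}\Big),\qquad
 \frac{L\sigma\sqrt{m+\log n}}{K}=\cO\Big(\tau\sqrt{\mu^2(m+\log n)K/n}\Big).
\]
Both are $\cO(\tau)$, by $m\mu^2\le1$ and the choice of $K$.
Hence $\varepsilon_1+\varepsilon_2(1+\varepsilon_1)=\cO(\tau)$.
\end{proof}

\subsection{Computational Complexity}

Condition~\eqref{eq:opt} is the usual stopping rule of the Frank--Wolfe method.
Each step of that method evaluates one gradient and maximizes one linear function over the feasible set.

\begin{fact}[{\cite[Theorem 2]{Jag}}]\label{fact:fw}
Let $\phi$ be concave with $\Lambda$-Lipschitz gradient on a compact convex set of diameter $D$.
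Within $\cO(1+\Lambda D^2/\xi)$ steps, the Frank--Wolfe method reaches a point $x$ with $\ip{\nabla\phi(x)}{y-x}\le\xi$ for all feasible $y$.
\end{fact}

We can now complete the proof of the main theorem.

\begin{theorem}\label{thm:main}
With parameters~\eqref{eq:params}, PPGA can be run in $\cO((L^2+\beta)\,n^{2.75})$ steps, each using at most one gradient evaluation and $\cO(m\log(2m))$ operations.
If $m=o(\sqrt n)$, $\epsilon=\Theta(1/\log n)$, and $\delta=\Theta(1/\sqrt n)$, then it is asymptotically truthful and returns an asymptotic core outcome with probability at least $1-1/n$.
The last claim holds for constant $L$, and more generally for $L=\cO(\sqrt m)$.
\end{theorem}

\begin{proof}
Since $\nabla\log V_i=\nabla U_i/V_i$ and $V_i\ge\upsilon$, the gradient of $\phi_i^{(k)}$ is $\Lambda$-Lipschitz with $\Lambda=\beta/\upsilon+L^2/\upsilon^2+\rho$.
Here $\rho\le L/(K\mu)=\cO(L)$, and $\cZ$ has diameter at most $\sqrt2$.
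By Fact~\ref{fact:fw}, each of the $nK=\cO(n^2)$ proposals takes $\cO((L^2+\beta)n^{3/4})$ steps.
A linear function is maximized over $\cZ$ by sorting its coefficients and filling greedily.
The final projection clips each $\bar z_j-t$ to $[0,\min(1,s_j/c)]$, for the least $t\ge0$ that makes the sum at most $1$; this $t$ is also found by sorting.

For the stated $m$, $\epsilon$, and $\delta$, we have $\mu^2=\Theta(n^{-1}\log^3n)$.
Thus $m\mu^2\to0$ and $\tau=\cO(\sqrt L\,n^{-1/4}\log n)\to0$.
The claims follow from Theorems~\ref{thm:truth} and~\ref{thm:core}.
\end{proof}

\section{Related Works}

\textbf{Fair allocation of public goods} through the core was studied by Fain et al.~\cite{FGM,FMS}, who certify core outcomes by bounding a sum of utility ratios, as in~\eqref{eq:ratio}.
The closest work is that of Kananian et al.~\cite{KSZ}, which contains the only earlier proof we know of.
The algorithm and the theorem are theirs.
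So is the plan of proving a ratio bound at the points $\bar x_i$ by telescoping and Jensen's inequality, and transferring it to $\hat z$ by Lipschitz continuity.
Our contribution is Lemma~\ref{lem:two} and its use for both the transfer and privacy.

\textbf{Incentives under Nash welfare} were studied by Cole et al.~\cite{CGG} for private goods and by Aziz et al.~\cite{ALV} for budget division.
Both exploit the limited effect of one agent on the Nash welfare of the others, and Lemma~\ref{lem:two} is in the same spirit.
Aziz et al.\ show that the exact Nash rule has incentive ratio $2$, so it is not asymptotically truthful.
Deriving approximate truthfulness from DP is due to McSherry and Talwar~\cite{MT}; the integration step for $\delta>0$ is taken from~\cite{KSZ}.

\textbf{Differentially private ADMM} was analyzed through noisy fixed-point iterations by Cyffers et al.~\cite{CBB}.
Their sensitivity bounds scale with the Lipschitz constant of the loss, which here can be $L/\upsilon$, whereas Lemma~\ref{lem:two} involves neither $L$ nor $\upsilon$.
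Comparing the optimality conditions of two problems is a standard way to bound sensitivity~\cite{CMS}.
Telescoping as in~\eqref{eq:tele} is standard in the analysis of ADMM~\cite{HY}.

\section{Conclusion}

The privacy and the fairness of PPGA have a common source: agents with logarithmic objectives who receive the same broadcasts make nearly the same proposals on average.
This gives a short proof of the main theorem of~\cite{KSZ}, with an additive core error that, for fixed $L$, grows only logarithmically with the number of items.

\appendix
\section{The Original Parameter Values}\label{app}

The analysis in~\cite{KSZ} takes $\rho$ constant, $K=\Theta(n)$, $\upsilon=\Theta(n^{-1/2})$, and $\alpha=\alpha_0$.
We consider these values with $\xi=1/n$.
This covers exact local steps, and by Fact~\ref{fact:fw} it is achievable in polynomial time.

Here $\sigma^2=2\alpha_0K/(n^2\epsilon)=\cO(\mu^2)$.
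For $m\mu^2\le1$, Lemma~\ref{lem:core} and~\eqref{eq:noise} give $\varepsilon_1=\cO(\mu\sqrt{\log(3m)})$ and $\varepsilon_2=\cO(L/\sqrt n)$ with probability at least $1-1/n$.
This implies~\eqref{eq:target}.

The noise is now too small for the proof of Theorem~\ref{thm:truth}.
Instead, we shift the noise in one run so that it follows another, and bound the cost of the shift.
This is the known technique of coupling by change of measure; see~\cite{ATW}, and~\cite{FMTT} for a related argument in privacy.

\begin{lemma}\label{lem:couple}
Suppose that $\xi\le1/n$ and $\lambda\triangleq\sigma/\sqrt K\le1$.
Then PPGA is $(0,3Lh)$-truthful, where $h\triangleq2/\sqrt{\lambda\rho n}$.
\end{lemma}

\begin{proof}
Run PPGA on $u$ with Gaussian noise $q$, and on $u'=(u_i',u_{-i})$ with noise $q'$ defined below.
Use the notation of~\eqref{eq:split}.
Write $\Delta$ for a quantity in the first run minus its value in the second, and omit the round index to denote the concatenation over all rounds.
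Since $\Delta a^{(k)}$ is determined before the noise of round $k$ is drawn, we can define $q'$ recursively by
\[
 2\Delta q^{(k)}=\Delta q^{(k-1)}-\lambda\,\Delta a^{(k)}.
\]
Then $\Delta e^{(k)}=-\lambda\,\Delta a^{(k-1)}$, and the triangle inequality gives $\norm{\Delta q}\le\lambda\norm{\Delta a}$.

Apply~\eqref{eq:basic} to agent $j$ in each run, taking $y$ to be $j$'s proposal in the other run, and add.
For $j=i$, this gives $\rho\ip{\Delta p_j^{(k)}}{\Delta x_j^{(k)}}\le2+2\xi$.
For $j\ne i$, the two ratios are reciprocal and sum to at least $2$, so the bound improves to $2\xi$.
Averaging over $j$ and using~\eqref{eq:split},
\[
 \ip{\Delta a^{(k)}-(1-\lambda)\Delta a^{(k-1)}}{\Delta a^{(k)}}
 +\frac1n\sum_j\ip{\Delta d_j^{(k)}}{\Delta d_j^{(k)}-\Delta d_j^{(k-1)}}\le\frac4{\rho n}.
\]
Sum over $k$.
The first term contributes at least $\lambda\norm{\Delta a}^2$ by Cauchy--Schwarz, and the second at least $0$ by~\eqref{eq:tele}.
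Hence $\norm{\Delta a}\le h\sqrt K$ and $\norm{\Delta q}\le h\sigma$.
It follows that $\norm{\Delta\hat z}\le(\sqrt K\norm{\Delta a}+\norm{\Delta q})/K\le2h$.

By induction, the first $k-1$ terms of $q$ and of $q'$ determine each other.
Given these terms, $q'^{(k)}$ has law $\mathcal N(-\Delta q^{(k)},\sigma^2I_m)$.
By the chain rule, the Kullback--Leibler divergence of the law of $q'$ from that of $q$ is $\EE\norm{\Delta q}^2/(2\sigma^2)\le h^2/2$.
By Pinsker's inequality, their total variation distance is at most $h/2$.
Writing $\hat z'$ for the output of the second run, we conclude that
\[
 \EE[U_i(M(u'))]\le\EE[U_i(\hat z')]+h/2\le\EE[U_i(M(u))]+2Lh+h/2.\qedhere
\]
\end{proof}

For $\epsilon=\Theta(1/\log n)$ and $\delta=\Theta(1/\sqrt n)$, we have $\lambda n=\sqrt{2\alpha_0/\epsilon}=\Theta(\log^{3/2}n)$, so $h=\cO(\log^{-3/4}n)$.
Thus, for constant $L$, PPGA is asymptotically truthful with the original parameter values as well.

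\end{document}
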